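# The Data Norm as a Substitute for the Noise Model in Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the Tikhonov parameter can be chosen from one measurement when the norm $\rho$ of the exact data is known and the noise is centered Gaussian with a completely unknown covariance $C$. A norm matching rule without tuning constants has predictive risk at most twice the optimal one plus $4\rho\|C\|^{1/2}$. For every compact operator of infinite rank, neither the factor two nor the order of the remainder can be improved. A second rule converges in probability for every exact solution, uniformly in the covariance, so the data norm lifts the Bakushinskii veto. Its error bound is the classical one with the noise level replaced essentially by its square root. We determine all Hölder rates that can be attained simultaneously, and show that no finite family of smooth functionals of the exact data gives better rates than the norm alone.

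## 1 Introduction

This work concerns linear inverse problems $Af^\dagger=g^\dagger$ in which a single measurement $g^\eta=g^\dagger+\eta$ is available. By the Bakushinskii veto [2], no method that uses only the measurement converges for all noise, so every guarantee rests on further information. The discrepancy principle [10] and the balancing principle [18, 19] use the noise level. For white Gaussian noise, oracle inequalities are available for known variance [17, 4] and for unknown variance [3, 11], and Jahn [14] gave a convergent method for white noise of unknown level. The quasi-optimality criterion and its relatives converge under conditions on how the noise is spread over the singular vectors [15, 16]. Harrach, Jahn and Potthast [12] allow an unknown noise distribution but use repeated measurements. Ivanov's quasi-solutions [13] use a bound on the solution.

None of these results covers one measurement with an arbitrary unknown covariance and no bound on the solution. Unspecified correlations are also known to upset the standard rules in practice [9].

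Benvenuto and Jin [5] brought another quantity into parameter choice, the data norm $\rho=\|g^\dagger\|$. Their rules `PRO` and `I-PRO` address three scenarios under white noise: both $\rho$ and the noise level are known, only the noise level is known, or neither is. The fourth scenario, in which only $\rho$ is known, is not treated there, and we have not found it studied elsewhere. It describes exact data that are normalized, or whose energy is fixed by a conservation law. We show that this one number can replace all knowledge of the covariance, and we determine the cost.

(i) For the predictive risk, one attains an oracle inequality with factor $2$ for every operator and every covariance (Theorem 1). The factor and the order of the remainder are optimal among all estimators (Theorem 2).

(ii) For the reconstruction error, there is a convergent rule. At noise level $\delta$, it obeys the usual bound for the balancing principle at level $\sqrt{\delta\ell(\delta)}$, where $\ell$ diverges arbitrarily slowly (Theorem 3). A bounded $\ell$ is impossible (Theorem 4).

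(iii) A simple inequality characterizes the Hölder rates that one estimator can attain on all source sets. Rates attainable from any finite number of $C^2$ functionals of $g^\dagger$ are attainable from $\rho$ (Theorem 5).

The closest precedent for (i) is the work of Blanchard, Hoffmann and Reiß [6]. They compare a residual-based rule with the oracle that balances bias and variance, and this oracle also loses a factor two. Their noise is white with known level, and their comparison uses assumptions on the singular values. We borrow the balancing idea and the reduction of monotone weights to partial sums. Part (ii) combines the Carbery–Wright inequality [8] with the standard argument of [18, 19]. The lower bounds use Le Cam's method with mixtures, and Theorem 4 is a superefficiency argument in the spirit of [18, 7].

Section 2 gives the setting and the underlying identity. Sections 3 and 4 treat the predictive risk and the reconstruction error, respectively, and Section 5 concludes.

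## 2 Background and motivation

Let $A:\mathcal X\to\mathcal Y$ be a compact operator between real Hilbert spaces, scaled so that $\|A\|\le1$. Matrices are included. After removing the null space and projecting the data, we may assume that $A$ is injective with dense range. Let $Av_i=s_iu_i$ be its singular system, with $s_1\ge s_2\ge\dots>0$, and put $\lambda_i=s_i^2$. Write $f_i=(f^\dagger,v_i)$ and $g_i=s_if_i$. The measurement $g^\eta$ consists of the coefficients
$$y_i=g_i+\eta_i ,$$
where $(\eta_i)$ is a centered Gaussian sequence with unknown covariance $C$. We assume only that $\mathbb E\|A^*\eta\|^2=\sum_i\lambda_iC_{ii}<\infty$. Throughout, $Z$ denotes a standard normal variable.

The Tikhonov solution and the predicted data are
$$f^\eta_\alpha=\sum_i\frac{s_iy_i}{\lambda_i+\alpha}v_i,\qquad g^\eta_\alpha=\sum_ix_i(\alpha)y_iu_i,\qquad x_i(\alpha)=\frac{\lambda_i}{\lambda_i+\alpha}.$$
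We write $f_\alpha$ for the solution from exact data, and set $g_0^\eta=g^\eta$ and $g^\eta_\infty=0$. The predictive risk is
$$p_\alpha=\mathbb E\|g_\alpha^\eta-g^\dagger\|^2=\mathbb EP(\alpha),\qquad P(\alpha)=\sum_i(1-x_i(\alpha))^2g_i^2+\sum_ix_i(\alpha)^2\eta_i^2 .$$

Let $\mathcal G_\delta$ be the class of centered Gaussian noises with $\mathbb E\|A^*\eta\|^2\le\delta^2$. It contains the class $\mathcal G^0_\delta$ defined by $\mathbb E\|\eta\|^2\le\delta^2$. If $A$ is Hilbert–Schmidt, it also contains white noise of variance $\delta^2/\|A\|_F^2$. An *estimator* is any measurable function of the measurement and the stated side information.

Bakushinskii's argument gives two obstructions.

**Proposition 1.** *Let $A$ have infinite rank.*

(i) *Let $\Phi:\mathcal Y\to\mathbb R^d$ be bounded and linear, possibly zero. No estimator using $\Phi(g^\dagger)$ converges in probability to every $f^\dagger$, uniformly over $\mathcal G^0_\delta$, as $\delta\to0$.*

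(ii) *No estimator using $\rho$ converges to every $f^\dagger$ uniformly over deterministic noise with $\|\eta\|\le\delta$.*

*Proof.* Zero noise is allowed. Hence a convergent estimator returns $A^{-1}g$ when it is given an element $g$ of the range together with the side information of $g$.

For (i), take $j$ with $s_j\le\delta$ and a unit vector $z\in\ker\Phi\cap\operatorname{span}(u_j,\dots,u_{j+d})$. The noise $\delta Zz$ produces an error of at least $|Z|$.

For (ii), let $\rho>0$ and $g^\eta=\rho(g^\dagger+s_ju_j)/\|g^\dagger+s_ju_j\|$. As $j\to\infty$, these data tend to $g^\dagger$ and the error tends to $1$. ∎

A positive result must therefore use both the curvature of the sphere and the randomness of the noise. They enter through the identity
$$\mathbb E\sum_iw_iy_i^2-\rho^2=\sum_iw_iC_{ii}-\sum_i(1-w_i)g_i^2,\qquad 0\le w_i\le1.\tag{1}$$
Whatever the covariance, knowing $\rho$ provides an unbiased estimate of a variance term minus a bias term.

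## 3 Predictive risk

### 3.1 The norm matching rule

For the terms in (1) to be comparable with those of $p_\alpha$, we want $w_i\asymp x_i^2$ and $1-w_i\asymp(1-x_i)^2$. This leads to the weights
$$q_i(\alpha)=\frac{x_i^2}{x_i^2+(1-x_i)^2}=\frac{\lambda_i^2}{\lambda_i^2+\alpha^2}$$
and to the rule
$$\hat\alpha=\inf\{\alpha>0:Q(\alpha)\le\rho^2\},\qquad Q(\alpha)=\sum_iq_i(\alpha)y_i^2,\tag{2}$$
with $\inf\emptyset=\infty$. Since $q_i\le\lambda_i/\alpha^2$, the function $Q$ is almost surely finite, continuous and nonincreasing, and it vanishes at infinity. Its evaluation needs no SVD, because
$$Q(\alpha)=\|A(A^*A+\mathrm i\alpha I)^{-1}A^*g^\eta\|^2 .$$

Define
$$B(\alpha)=\sum_i(1-q_i(\alpha))g_i^2,\qquad V(\alpha)=\sum_iq_i(\alpha)\eta_i^2 .$$
The values of these functions at a single parameter bound $P$ from below along the whole regularization path.

**Lemma 1.** *For all $\alpha,\beta>0$,*
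$$P(\alpha)\le B(\alpha)+V(\alpha),\qquad P(\beta)\ge\frac{\beta^2B(\alpha)+\alpha^2V(\alpha)}{\alpha^2+\beta^2}.$$
*Consequently, $P(\alpha)\le2\inf_{\beta>0}P(\beta)+|B(\alpha)-V(\alpha)|$.*

*Proof.* The first bound follows from $(\lambda+\alpha)^2\ge\lambda^2+\alpha^2$. By the Cauchy–Schwarz inequality,
$$\alpha^2(\lambda+\beta)^2=(\lambda\alpha+\alpha\beta)^2\le(\lambda^2+\alpha^2)(\alpha^2+\beta^2).$$
Therefore
$$(1-x_i(\beta))^2\ge\frac{\beta^2}{\alpha^2+\beta^2}(1-q_i(\alpha)),\qquad x_i(\beta)^2\ge\frac{\alpha^2}{\alpha^2+\beta^2}q_i(\alpha),$$
which gives the second bound. In particular, $P(\beta)\ge\min(B(\alpha),V(\alpha))$. The last assertion follows from $B+V=2\min(B,V)+|B-V|$. ∎

**Theorem 1.** *If $C\le\sigma^2I$, then*
$$\mathbb E\|g^\eta_{\hat\alpha}-g^\dagger\|^2\le2\inf_{\alpha>0}p_\alpha+4\rho\sigma .\tag{3}$$
*If $\rho^2$ in (2) is replaced by any nonnegative random variable $\tilde\rho^2$, then (3) holds with $\mathbb E|\tilde\rho^2-\rho^2|$ added on the right.*

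*Proof.* Put $\Delta=|\tilde\rho^2-\rho^2|$, $S_m=\sum_{i\le m}g_i\eta_i$ for $m\ge0$, and $W=\sup_mS_m-\inf_mS_m$. Suppose that $0\le w_i\le c$, that $\sum_iw_i|g_i\eta_i|<\infty$, and that $\{i:w_i>t\}$ is a finite interval for each $t>0$. Then
$$\Big|\sum_iw_ig_i\eta_i\Big|=\Big|\int_0^c\sum_{i:\,w_i>t}g_i\eta_i\,dt\Big|\le cW .$$
Simultaneously for all $\alpha>0$, this applies to $w_i=q_i$ with $c=1$, and to $w_i=x_i(1-x_i)$ with $c=1/4$.

If $0<\hat\alpha<\infty$, then $Q(\hat\alpha)=\tilde\rho^2$. Since
$$Q-\rho^2=V-B+2\sum_iq_ig_i\eta_i,$$
we have $|B(\hat\alpha)-V(\hat\alpha)|\le2W+\Delta$. Moreover,
$$\|g_\alpha^\eta-g^\dagger\|^2=P(\alpha)-2\sum_ix_i(1-x_i)g_i\eta_i .$$
Lemma 1 now yields
$$\|g^\eta_{\hat\alpha}-g^\dagger\|^2\le2\inf_\beta P(\beta)+\tfrac52W+\Delta .\tag{4}$$
If $\hat\alpha=0$, monotone convergence gives $\|g^\eta\|^2\le\tilde\rho^2$, and the loss is $\|\eta\|^2\le\Delta-2(g^\dagger,\eta)\le\Delta+2W$. If $\hat\alpha=\infty$, then $\tilde\rho=0$ and the loss is $\rho^2=\Delta$. Thus (4) holds in all cases.

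It remains to bound $\mathbb EW$. With $t_m=\sum_{i\le m}g_i^2\le\rho^2$, we have $\mathbb E(S_m-S_l)^2\le\sigma^2|t_m-t_l|$. The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two centered Gaussian processes, the one with smaller mean square increments has the smaller expected supremum. Comparison with a Brownian motion $\mathcal B$ gives
$$\mathbb EW\le2\sigma\,\mathbb E\sup_{t\le\rho^2}\mathcal B_t=2\sqrt{2/\pi}\,\rho\sigma .$$
Take expectations in (4), and use $\mathbb E\inf_\beta P(\beta)\le\inf_\beta p_\beta$ and $5\sqrt{2/\pi}<4$. ∎

**Remark 1.** The rule uses neither $\sigma$ nor $C$. With $n$ measurements and the signal-to-noise ratio $\xi=10\log_{10}(\rho^2/(n\sigma^2))$ of [5], the remainder is $4\cdot10^{-\xi/20}n^{-1/2}\rho^2$. For smooth solutions it can exceed the optimal risk, and if the noise is known to be white, sharper inequalities are available [17, 4]. What (3) adds is validity for every covariance.

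### 3.2 Optimality of the bound

**Theorem 2.** *Let $A$ have infinite rank, $0<\sigma<\rho$ and $K,r\ge0$. Suppose that an estimator $\hat g$, which may depend on both $\rho$ and $\sigma$, satisfies*
$$\mathbb E\|\hat g-g^\dagger\|^2\le K\inf_{\alpha>0}p_\alpha+r\tag{5}$$
*whenever $\|g^\dagger\|=\rho$ and $C\le\sigma^2I$ has finite rank. Then:*

(i) *$r+K\sigma^2\ge0.3\,\rho\sigma$.*

(ii) *If $K<2$, then $r+K\sigma^2\ge\frac14(\sqrt2-\sqrt K)^2\rho^2$.*

(iii) *If (5) is required for all $\|g^\dagger\|\le\rho$, then $r\ge\rho^2/4$.*

Thus the remainder cannot vanish as $\sigma\to0$ if the factor is below two, or if only an upper bound on the data norm is known.

*Proof.* Fix $w_1,w_2\in[0,\rho^2)$ and integers $j>n\ge\rho^2/\sigma^2$. Let $\zeta_1,\zeta_2$ be centered Gaussian vectors with covariances $(w_1/n)I$ on $\operatorname{span}(u_2,\dots,u_{n+1})$ and $(w_2/n)I$ on $\operatorname{span}(u_{j+1},\dots,u_{j+n})$. Take $\zeta_1,\zeta_2,Z$ independent. For $k=1,2$, given $\zeta_k$ with $\|\zeta_k\|\le\rho$, consider the model with exact data and noise
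$$g^{(k)}=a_ku_1+\zeta_k,\qquad\eta^{(k)}=\sigma Zu_1+\zeta_{3-k},\qquad a_k=(\rho^2-\|\zeta_k\|^2)^{1/2}.$$
Inequality (5) applies to both models. In model 2, letting $\alpha\to0$ shows $\inf p_\alpha\le\sigma^2+w_1$. In model 1, the choice $\alpha=s_j$ gives
$$\inf p_\alpha\le\sigma^2+\rho^2s_j^2/\lambda_{n+1}^2+w_2s_j^2\le\sigma^2+1/n,$$
once $j=j(n)$ is large enough.

Let $\Omega=\{\|\zeta_1\|\le\rho,\ \|\zeta_2\|\le\rho\}$. Given $(\zeta_1,\zeta_2)\in\Omega$, the measurement in model $k$ is $tu_1+\zeta_1+\zeta_2$ with $t\sim N(a_k,\sigma^2)$. The minimum of these two normal densities has mass $\omega(|a_1-a_2|)$, where $\omega(d)=\mathbb P(|Z|>d/(2\sigma))$.

Integrating this minimum against the law of $(\zeta_1,\zeta_2)$ on $\Omega$ gives a measure dominated by the law of $(t,\zeta_1,\zeta_2)$ in each model. The triangle inequality in $L^2$ of this measure, together with (5), gives
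$$\Big(\mathbb E\big[1_\Omega\|g^{(1)}-g^{(2)}\|^2\omega(|a_1-a_2|)\big]\Big)^{1/2}\le\sqrt{K(\sigma^2+1/n)+r}+\sqrt{K(\sigma^2+w_1)+r}.$$
As $n\to\infty$, we have $\|\zeta_k\|^2\to w_k$ in probability. With $d=|\sqrt{\rho^2-w_1}-\sqrt{\rho^2-w_2}|$, bounded convergence yields
$$\sqrt{(w_1+w_2+d^2)\,\omega(d)}\le2\sqrt{K\sigma^2+r}+\sqrt{Kw_1}.$$

For (i), take $w_1=0$ and $w_2=2\rho\sigma-\sigma^2$, so that $d=\sigma$ and $\omega(d)>0.6$. For (ii), let $w_1=w_2\uparrow\rho^2$.

For (iii), compare exact data $0$ and noise $\zeta_2$ with exact data $\zeta_2$ and no noise. The measurements coincide and both optimal risks vanish. The same argument gives $\sqrt{w_2}\le2\sqrt r$, and we let $w_2\uparrow\rho^2$. ∎

## 4 Reconstruction error

Rule (2) returns $\hat\alpha=0$ whenever $\|g^\eta\|\le\rho$. This is harmless for prediction but not for recovering $f^\dagger$, so a different rule is needed. Below, *with high probability* means with probability tending to one as $\delta\to0$, uniformly over the stated solutions and noises.

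### 4.1 Bounding the propagated noise

We use the estimate of the squared data norm that appears in `I-PRO` [5],
$$\rho^2(\alpha)=\sum_ih_i(\alpha)y_i^2,\qquad h_i=1-(1-x_i)^2 .$$
For $g^\eta\in\mathcal Y$, it equals $\|g^\eta\|^2-\|Af_\alpha^\eta-g^\eta\|^2$.

Fix a nonincreasing function $\ell:(0,\infty)\to[1,\infty)$ such that $t\ell(t)$ is nondecreasing, and such that $\ell(t)\to\infty$ and $t\ell(t)\to0$ as $t\to0$. An example is $\ell(t)=\log(\mathrm e+1/t)$. With $\Gamma=\{2^k:k\in\mathbb Z\}$, set
$$\hat\tau=\inf\{\alpha\in\Gamma:|\rho^2(\alpha)-\rho^2|\le\alpha\},\qquad\kappa=\hat\tau\sqrt{\ell(\hat\tau)},\tag{6}$$
where $\kappa=0$ if $\hat\tau=0$. The set in (6) contains all large elements of $\Gamma$. The grid keeps the rule from being misled by an accidental zero of $\rho^2(\alpha)-\rho^2$.

**Lemma 2** (Carbery–Wright [8, Theorem 8]). *There is an absolute constant $c_0$ with the following property. If $Y$ is a polynomial of degree at most two in finitely many jointly Gaussian variables and $\|Y\|_{L^2}>0$, then*
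$$\mathbb P(|Y|\le t)\le c_0\,(t/\|Y\|_{L^2})^{1/2}\qquad(t>0).$$

By the portmanteau theorem, the same bound holds for nonzero $L^2$ limits of such polynomials.

**Lemma 3.** *Let $\mathcal K\subset\mathcal X$ be compact. With high probability over $f^\dagger\in\mathcal K$ and $\eta\in\mathcal G_\delta$, we have $\kappa\le\delta\ell(\delta)$ and*
$$\|f^\eta_\alpha-f_\alpha\|\le\sqrt{\kappa/\alpha}\qquad\text{for all positive }\alpha\ge\kappa .$$
*Moreover, almost surely $\kappa=0$ if $C=0$, and $\kappa>0$ otherwise.*

*Proof.* Let $\|f^\dagger\|\le L$ on $\mathcal K$, and fix $M\ge1$. Write $\rho^2(\alpha)-\rho^2=Y(\alpha)-b(\alpha)$, where
$$Y=N+2\sum_ih_ig_i\eta_i,\qquad N=\sum_ih_i\eta_i^2,\qquad b=\sum_i(1-x_i)^2g_i^2 .$$
We have $b(\alpha)/\alpha=\sum_ix_i(1-x_i)f_i^2\le L^2$. As $\alpha\to0$, this quotient tends to zero for each $f^\dagger$. The quadratic forms are uniformly bounded, so the convergence is uniform on $\mathcal K$. If $C=0$, it follows that $\hat\tau=0$, and all assertions hold. Assume now that $C\ne0$.

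*Upper bound on $\hat\tau$.* Since $h_i\le\min(1,2\lambda_i/\alpha)$ and $g_i=s_if_i$,
$$\mathbb E|Y(\alpha)|\le2\delta^2/\alpha+2L\delta .$$
Take the grid point $\alpha\in(M\delta/2,M\delta]$. For small $\delta$ we have $b(\alpha)\le\alpha/2$, so Markov's inequality gives
$$\mathbb P(\hat\tau>M\delta)\le\mathbb P(|Y(\alpha)|>\alpha/2)\le16M^{-2}+8LM^{-1}.$$

*Lower bound on $\hat\tau$.* The function $\mathbb EN(\alpha)$ is positive, continuous and nonincreasing, so there is a unique $\tau>0$ with $\mathbb EN(\tau)=\tau$. For $\alpha\le\tau$,
$$\|Y(\alpha)\|_{L^2}\ge\mathbb EY(\alpha)=\mathbb EN(\alpha)\ge\tau .$$
The series defining $Y(\alpha)$ converge absolutely in $L^2$, so Lemma 2 applies. The condition in (6) implies $|Y(\alpha)|\le(1+L^2)\alpha$. Hence
$$\mathbb P(\hat\tau<\tau/M)\le c_0\sum_{\alpha\in\Gamma,\ \alpha<\tau/M}\Big(\frac{(1+L^2)\alpha}{\tau}\Big)^{1/2}\le4c_0\Big(\frac{1+L^2}M\Big)^{1/2}.$$
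In particular, $\hat\tau>0$ almost surely.

*Conclusion.* Markov's inequality also gives $\mathbb P(N(\tau)>M\tau)\le1/M$. Outside these three exceptional events, and for $\delta$ so small that $\ell(M\delta)\ge M^4$,
$$\max(\tau,N(\tau))\le M\tau\le\kappa\le M\delta\sqrt{\ell(M\delta)}\le\delta\ell(\delta).$$
Here we used that $t\sqrt{\ell(t)}$ is nondecreasing. For $\alpha\ge\kappa$, we obtain
$$\alpha\|f_\alpha^\eta-f_\alpha\|^2=\sum_ix_i(1-x_i)\eta_i^2\le N(\alpha)\le N(\tau)\le\kappa .$$
Let $\delta\to0$ and then $M\to\infty$. ∎

### 4.2 A convergent choice rule

We now apply the balancing principle [18, 19] with this bound. If $0<\kappa\le1$, let $\tilde\alpha$ be the largest $\alpha\in[\kappa,1]$ such that
$$\|f^\eta_\alpha-f^\eta_\beta\|\le4\sqrt{\kappa/\beta}\qquad\text{for all }\beta\in[\kappa,\alpha].\tag{7}$$
It exists by continuity. If $\kappa>1$, put $\tilde\alpha=1$. If $\kappa=0$, put $\tilde\alpha=0$ and $f_0^\eta=A^{-1}g^\eta$, read as zero when undefined.

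**Theorem 3.** *Let $\mathcal K\subset\mathcal X$ be compact. With high probability over $f^\dagger\in\mathcal K$ and $\eta\in\mathcal G_\delta$,*
$$\|f^\eta_{\tilde\alpha}-f^\dagger\|\le6\inf_{0<\alpha\le1}\Big(\|f_\alpha-f^\dagger\|+\sqrt{\delta\ell(\delta)/\alpha}\Big).\tag{8}$$
*The rule does not depend on $\mathcal K$. In particular, $f^\eta_{\tilde\alpha}\to f^\dagger$ in probability for every $f^\dagger\in\mathcal X$, uniformly over $\mathcal G_\delta$.*

*Proof.* If $C=0$, the error vanishes. Otherwise we work on the event of Lemma 3. The function $a(\alpha)=\|f_\alpha-f^\dagger\|$ is continuous and nondecreasing, and it tends to zero as $\alpha\to0$, uniformly on $\mathcal K$. For small $\delta$ we therefore have $0<\kappa\le1$ and $a(\kappa)\le1$.

Let $\alpha_*$ be the largest $\alpha\in[\kappa,1]$ with $a(\alpha)\le\sqrt{\kappa/\alpha}$. For $\beta\in[\kappa,\alpha_*]$, we have $\|f_\beta^\eta-f^\dagger\|\le2\sqrt{\kappa/\beta}$. Hence $\alpha_*$ satisfies (7), so $\tilde\alpha\ge\alpha_*$ and
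$$\|f^\eta_{\tilde\alpha}-f^\dagger\|\le\|f^\eta_{\tilde\alpha}-f^\eta_{\alpha_*}\|+\|f^\eta_{\alpha_*}-f^\dagger\|\le6\sqrt{\kappa/\alpha_*}.$$
If $\alpha\le\alpha_*$, then $\sqrt{\kappa/\alpha_*}\le\sqrt{\kappa/\alpha}$. If $\alpha_*<\alpha\le1$, then $\sqrt{\kappa/\alpha_*}=a(\alpha_*)\le a(\alpha)$. Together with $\kappa\le\delta\ell(\delta)$, this proves (8). The right side of (8) tends to zero with $\delta$. ∎

For $\nu>0$, define the compact source sets and exponents
$$\mathcal M_\nu=\{(A^*A)^\nu w:\|w\|\le1\},\qquad\theta(\nu)=\frac{2\nu}{2\nu+1}.$$
For $\nu\le1$, we have $\|f_\alpha-f^\dagger\|\le\alpha^\nu$ on $\mathcal M_\nu$, so (8) gives the error bound $12(\delta\ell(\delta))^{\theta(\nu)/2}$. The classical rate with a known noise level is $\delta^{\theta(\nu)}$ [10].

### 4.3 Optimality of the data norm

The loss of half the exponent has a geometric cause. Noise of size $\epsilon$ tangent to the sphere changes the norm about as much as noise of size $\epsilon^2$ normal to it. The same obstruction arises for all smooth side information.

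**Theorem 4.** *Let $A$ have infinite rank, let $\Phi:\mathcal Y\to\mathbb R^d$ be twice continuously Fréchet differentiable, and let $\hat f$ be an estimator using $\Phi(g^\dagger)$. Fix $\nu>0$ and $e>\theta(\nu)$. Suppose that, for each finite linear combination $f^\dagger$ of the $v_i$, we have $\|\hat f-f^\dagger\|\le\delta^e$ with high probability over $\mathcal G_\delta^0$. Then for every $K>0$,*
$$\limsup_{\delta\to0}\ \sup_{f^\dagger\in\mathcal M_\nu,\ \eta\in\mathcal G^0_\delta}\mathbb P\big(\|\hat f-f^\dagger\|>K\delta^{\theta(\nu)/2}\big)=1 .$$

*Proof.* *Step 1: a curve on which $\Phi$ is constant.* Let $\mathcal F$ be the space of finite linear combinations of the $u_i$, with the norm $|g|_\nu^2=\sum_is_i^{-2(2\nu+1)}(g,u_i)^2$. Then $A^{-1}g\in\mathcal M_\nu$ whenever $|g|_\nu\le1$.

Among the $g\in\mathcal F$ with $|g|_\nu<1$, choose $g^0$ at which the rank $m$ of $\Phi'$ is largest. Let $\Psi$ consist of $m$ components of $\Phi$ such that $\Psi'(g^0)$ is onto. Since $\mathcal F$ is dense, there is a linear map $U:\mathbb R^m\to\mathcal F$ with $\Psi'(g^0)U=I$. The implicit function theorem gives a $C^2$ map $\varphi$, defined near zero in $\ker\Psi'(g^0)$, such that
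$$\Psi(g^0+z+U\varphi(z))=\Psi(g^0),\qquad|\varphi(z)|=O(\|z\|^2).$$
If $m=0$, all terms involving $U$ and $\varphi$ are omitted.

Put $\gamma=(1-|g^0|_\nu)/2$. For large $j$ and $0\le t\le1$, set
$$\epsilon=\gamma s_j^{2\nu+1},\qquad z_j=u_j-U\Psi'(g^0)u_j,\qquad g^t=g^0+t\epsilon z_j+U\varphi(t\epsilon z_j).$$
The vectors $z_j$ are bounded and lie in $\ker\Psi'(g^0)$. We have $g^t\in\mathcal F$ and $|g^t|_\nu\le|g^0|_\nu+\gamma+O(\epsilon)<1$. Thus $f^t=A^{-1}g^t$ lies in $\mathcal M_\nu$, and $\Phi'(g^t)$ has rank at most $m$.

By continuity, $\Psi'(g^t)$ has rank $m$, so the two derivatives have the same kernel. Since $\Psi$ is constant along the curve, so is $\Phi$. Finally, $u_j$ is orthogonal to the range of $U$ for large $j$, whence
$$\|f^t-f^0\|\ge t\epsilon/s_j\ge\tfrac12\gamma s_j^{2\nu}\qquad(\tfrac12\le t\le1).\tag{9}$$

*Step 2: the measurement as a perturbation of $g^0$.* Below, $c\ge1$ is a sufficiently large constant, independent of $j$ and of the number $\beta$ in Step 3. For $(t,w)\in\mathbb R^{1+m}$, put
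$$G(t,w)=g^0+t\epsilon z_j+\epsilon^2Uw .$$
Let $D_j$ be the set of $(t,w)$ for which
$$\|\hat f(G(t,w),\Phi(g^0))-f^0\|>\tfrac14\gamma s_j^{2\nu}.$$
If $(t,w)$ is standard normal, then $G(t,w)$ is a measurement of $g^0$ with noise in $\mathcal G^0_{c\epsilon}$. Since $e>\theta(\nu)$, we have $(c\epsilon)^e=o(s_j^{2\nu})$. By hypothesis, the standard Gaussian measure of $D_j$ tends to zero.

*Step 3: the measurement as a perturbation of $g^t$.* Fix $\beta\in(0,1)$. Let $t$ be uniform on $[1/2,1]$, and let $\zeta$ be an independent standard normal vector in $\mathbb R^m$. Take the exact data $g^t$ and the noise $\beta\epsilon^2U\zeta$, which lies in $\mathcal G^0_{\delta_j}$ for $\delta_j=c\beta\epsilon^2$. The side information is $\Phi(g^0)$, and the measurement is
$$G(t,w_t+\beta\zeta),\qquad w_t=\epsilon^{-2}\varphi(t\epsilon z_j),\qquad|w_t|\le c .$$
The density of $(t,w_t+\beta\zeta)$ relative to the standard Gaussian measure is at most
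$$2\sqrt{2\pi\mathrm e}\;\beta^{-m}\exp\Big(\frac{c^2}{2(1-\beta^2)}\Big),$$
which does not depend on $j$. Hence this pair lies in $D_j$ with probability tending to zero.

Outside $D_j$, (9) gives $\|\hat f-f^t\|\ge\gamma s_j^{2\nu}/4$. On the other hand,
$$K\delta_j^{\theta(\nu)/2}=K(c\beta\gamma^2)^{\theta(\nu)/2}s_j^{2\nu},$$
which is smaller than $\gamma s_j^{2\nu}/4$ if $\beta$ is small enough. For each $j$, some value of $t$ has a failure probability at least as large as the average over $t$. This proves the assertion. ∎

**Remark 2.** No such estimator satisfies the conclusion of Theorem 3 with a bounded $\ell$, whatever the leading constant. It would have error $O(\delta^{1/3})$ at finite linear combinations of the $v_i$, and error $O(\delta^{\theta(\nu)/2})$ on $\mathcal M_\nu$ for $\nu=1/10$. This contradicts Theorem 4 with $e=1/4$.

We can now describe all achievable Hölder rates. Call a function $e:(0,\infty)\to(0,\infty)$ *attainable* if a single estimator has the following property: for all $\nu,R,\varepsilon>0$,
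$$\|\hat f-f^\dagger\|\le\delta^{e(\nu)-\varepsilon}$$
with high probability over $f^\dagger\in R\mathcal M_\nu$ and $\eta\in\mathcal G_\delta^0$.

**Theorem 5.** *If $A$ has infinite rank, the following are equivalent.*

(i) *$e$ is attainable using $\Phi(g^\dagger)$, for some $d$ and some $C^2$ map $\Phi:\mathcal Y\to\mathbb R^d$.*

(ii) *$e$ is attainable using $\rho$.*

(iii) *$e(\nu)\le\theta(\nu)/2$ for every $\nu$ with $\theta(\nu)<\sup e$.*

*Proof.* The choice $\Phi(g)=\|g\|^2$ shows that (ii) implies (i).

Assume (i), and let $\theta(\nu)<e(\nu')$ for some $\nu'$. Each finite linear combination of the $v_i$ lies in some $R\mathcal M_{\nu'}$. Theorem 4 therefore applies and gives $e(\nu)\le\theta(\nu)/2$. This is (iii).

Assume (iii). If $\sup e\ge1$, then (iii) would give $e\le1/2$ everywhere, which is absurd. Hence $\sup e=\theta(\mu)$ for some $\mu>0$. It suffices to attain the exponent $\theta(\nu)/2$ for $\nu<\mu$ and the exponent $\theta(\mu)$ for $\nu\ge\mu$. We do so by choosing among quasi-solutions [13].

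With $\ell(t)=\log(\mathrm e+1/t)$, put
$$T=\big|\|g^\eta\|^2-\rho^2\big|,\qquad\hat\delta=\sqrt{T\ell(T)},\qquad J=\lceil\ell(\hat\delta)\rceil .$$
If $T=0$, return $f_0^\eta$; this handles $C=0$. Otherwise, let $\hat\nu$ be the largest of $\mu/J,2\mu/J,\dots,\mu$ for which
$$\min_{f\in J\mathcal M_{\hat\nu}}\|Af-g^\eta\|\le\hat\delta,$$
and let $\hat f$ be the unique minimizer. Return zero if there is no such $\hat\nu$.

Let $C\neq0$ and $f^\dagger\in R\mathcal M_\nu$. The variable $\|g^\eta\|^2-\rho^2$ has mean $\operatorname{tr}C$, and $\mathbb ET\le\delta^2+2R\delta$. By Markov's inequality and Lemma 2, outside an event of probability $O(M^{-1/2})$,
$$T\le M\delta,\qquad\|\eta\|^2\le M\operatorname{tr}C\le M^2T .$$
Letting $\delta\to0$ and then $M\to\infty$, we find that with high probability
$$\|\eta\|\le\hat\delta\le\sqrt\delta\,\ell(\delta),\qquad\|\eta\|\le\delta\ell(\delta).\tag{10}$$
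On this event, $J\to\infty$ uniformly, and $J\le2\ell(\hat\delta)\le2\ell(\|\eta\|)$.

The sets $\mathcal M_\nu$ decrease in $\nu$, because $\|A\|\le1$. Hölder's inequality gives
$$\|f-f'\|\le2J\,\|A(f-f')\|^{\theta(\nu')}\qquad(f,f'\in J\mathcal M_{\nu'}).$$
If $\nu\ge\mu$ and $\delta$ is small, then $f^\dagger\in J\mathcal M_\mu$. Hence $\hat\nu=\mu$ and $\|A(\hat f-f^\dagger)\|\le2\|\eta\|$, so the error is at most $8\ell(\|\eta\|)\|\eta\|^{\theta(\mu)}$.

If $\nu<\mu$, fix $\nu'\in(0,\nu)$. For small $\delta$, the grid meets $[\nu',\nu]$ and $J\ge R$, so $\hat\nu\ge\nu'$. Then $\hat f,f^\dagger\in J\mathcal M_{\nu'}$ and $\|A(\hat f-f^\dagger)\|\le2\hat\delta$. The error is at most $8\ell(\hat\delta)\hat\delta^{\theta(\nu')}$.

By (10), and since $\nu'$ may be arbitrarily close to $\nu$, these bounds give the required exponents. ∎

**Remark 3.** Theorem 5 shows that the classical exponent can be kept at any one prescribed smoothness $\mu$. The best exponent is then exactly half the classical one at every lower smoothness, and it does not improve at any higher one. It also shows that the restriction $e>\theta(\nu)$ in Theorem 4 cannot be dropped.

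## 5 Conclusion

We have studied the information scenario that complements the three of [5], in which the data norm is known and the noise level is not. For centered Gaussian noise, this single number makes parameter choice possible without any knowledge of the covariance. For the predictive risk, the cost is a factor two and a remainder of order $\rho\|C\|^{1/2}$. For the reconstruction error, it is the square root of the noise level, in the sense of Theorems 3–5. Both costs are unavoidable for every compact operator of infinite rank.

The two losses are handled by different rules, and the reconstruction bounds hold in probability. We have not established mean square bounds for the reconstruction error, and we have not tested the rules numerically.
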